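\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\cof}{cof}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\mc}{\mathcal}
\newcommand{\mf}{\mathfrak}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks[1]

\begin{document}

\title{The optimal number of facets of invariant polytopes approximating the
infinite time reachable set of linear control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
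\maketitle

\begin{abstract}
We determine how many facets an invariant polytope needs to approximate, with
accuracy $\eps$, the convex hull of the infinite time reachable set of a
strictly stable continuous-time linear control system in $\R^d$.
For time-invariant systems, order $\eps^{-d/2}$ always suffices, and it is
necessary for every controllable single-input system.
For systems that switch between $m\ge2$ matrices, the exact worst-case order is
$\eps^{-\gamma}$ with $\gamma=\sum_{i=1}^{d-1}w_i/(2w_i-1)$, where
$w_1\le w_2\le\ldots$ are the degrees in a homogeneous basis of the free Lie
algebra on $m$ generators.
The same exponent gives the exact worst-case complexity of polyhedral Lyapunov
functions.
\end{abstract}

\section{Introduction}

The infinite time reachable set of a strictly stable linear control system is
its smallest compact invariant set, see \cite{Kolmanovsky}.
Robust control requires outer approximations of this set which are invariant
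and described by few linear inequalities.
In \cite{Rakovic}, such approximations are obtained by forward iteration.
In \cite{Trodden} and \cite{Ernst}, the facet normals are fixed in advance, and
one linear program yields the smallest invariant polytope with these normals.
The size and the accuracy of that program depend on the normals, which raises
the question how many of them are needed.

\medskip

If invariance is not required, then $O(\eps^{-(d-1)/2})$ facets achieve accuracy
$\eps$ in $\R^d$, see \cite{Dudley}.
For a fixed discrete-time system, invariance changes only the constant.
This constant and the error bound in \cite{Ernst} deteriorate, however, when a
continuous-time system is sampled with a period that tends to zero.
In continuous time, an approximation of accuracy $\eps^2$ combined with an Euler
step of length $\eps$ gives $O(\eps^{-(d-1)})$ facets, which is the cardinality
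of an $\eps$-net of the sphere. We know of no better general bound.

The same problem arises for switched linear systems.
Their stability can always be certified by a polyhedral Lyapunov function
\cite{Molchanov}, but already for two matrices in discrete time, the number of
facets admits no bound in terms of the dimension \cite{Ahmadi}.
The cost $\eps^{-(d-1)}$ of grids is the motivation for the adaptive method in
\cite{Guglielmi}, whose error estimate is in terms of the time step rather than
the size of the polytope.

\medskip

In the present paper, we determine the optimal order in both problems.
For a system with $m$ matrices, let $w_1\le w_2\le\ldots$ be the lengths of the
commutators in a basis of the free Lie algebra on $m$ generators, and set
\begin{equation}\label{gamma}
\gamma(1,d):=\frac d2,\qquad
\gamma(m,d):=\sum_{i=1}^{d-1}\frac{w_i}{2w_i-1}\quad\text{for }m\ge2.
\end{equation}
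Theorem \ref{main} states that $O(\eps^{-\gamma(m,d)})$ facets suffice for every
system, with arbitrary compact convex control sets and without any smoothness of
the limit set, and that this order is attained for all $m$ and $d$.
Corollary \ref{lyapunov} is the corresponding statement for Lyapunov functions.
For two matrices, the exponents in dimensions $2,\ldots,6$ are
$1$, $2$, $\frac83$, $\frac{49}{15}$ and $\frac{58}{15}$.
For fixed $m$, we have $\gamma(m,d)=\frac d2+O(d/\log d)$, so normals adapted to
the dynamics asymptotically halve the exponent of a grid.

\medskip

The exponent has a simple interpretation.
In time $\tau$, a commutator of length $w$ moves a point by $\tau^w$, while
invariance lets the approximation error drift by $\eps\tau$.
A facet of width $\tau^w$ deviates from a curved surface by $\tau^{2w}$, and
equating $\tau^{2w}=\eps\tau$ gives the width $\eps^{w/(2w-1)}$.
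Our lower bounds make this reasoning precise.

The main work lies in the upper bound.
We smooth the support function by the logarithmic Laplace transform, whose
Hessian geometry is familiar from \cite{Bubeck}.
We construct local coordinates which vary slowly along the dynamics, following
the scaling idea of \cite{Nagel}.
Then we add creases on $d-1$ separated scales, in the spirit of the corrugations
in \cite{Nash}, and show that facet normals can only occur where $d-1$ creases
meet.

\section{Setting and Notation}

We fix $d\ge2$, $m\ge1$, matrices $M_1,\ldots,M_m\in\R^{d\times d}$ and nonempty
compact convex sets $V_1,\ldots,V_m\subset\R^d$, and we consider the system
\begin{equation}\label{cs}
\dot x\in\conv\bigcup_{j=1}^m(M_jx+V_j).
\end{equation}
A set is called invariant if no trajectory leaves it.
We write $n:=d-1$, $A_j:=M_j^T$ and $\gamma:=\gamma(m,d)$.
The Euclidean norm and the spectral norm are denoted $\|\cdot\|$, the Frobenius
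norm is $\|\cdot\|_F$, the unit ball and sphere are $\B$ and $\Sp$, and
$\sigma_X(p):=\max_{x\in X}p^Tx$.
For $m\ge2$, we fix a basis $h_1,h_2,\ldots$ of the free Lie algebra consisting
of iterated commutators of lengths $w_1\le w_2\le\ldots$, and we write $h_i(A)$
for the value of $h_i$ at $A_1,\ldots,A_m$.

All statements on the limit set require strict stability.

\begin{assumption}\label{stable}
There are $\ell>0$ and a norm $\|\cdot\|_\ell$ with
$\|e^{tM_j}\|_\ell\le e^{-\ell t}$ for all $j$ and all $t\ge0$.
\end{assumption}

The time-$t$ reachable set map is then a contraction on the nonempty compact
sets. Its fixed point is the infinite time reachable set, and we denote the
convex hull of this set by $X^*$.
Since trajectories with a fixed control depend affinely on the initial value,
$X^*$ is the smallest nonempty compact convex invariant set.
For $m=1$, the limit set is convex, and $X^*=\int_0^\infty e^{tM_1}V_1\,dt$.
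We wish to determine
\[\mc N(\eps):=\min\{\text{number of facets of }P:\
P\text{ invariant polytope},\ X^*\subset P\subset X^*+\eps\B\}.\]

The upper bounds are proved in the following setting, which does not involve
stability.

\begin{assumption}\label{body}
We have $\|M_j\|\le R$ and $V_j\subset R\B$ for all $j$, and $K\subset R\B$ is a
compact convex invariant set that contains a ball of radius $\eps$.
\end{assumption}

The letters $c$ and $C$ denote positive constants which may change from line to
line, and $\eps>0$ is always sufficiently small.
Under Assumption \ref{body}, these constants, those in the $O$-notation and the
threshold for $\eps$ depend only on $d$, $m$ and $R$.
Elsewhere they may depend on the system.

\section{Preliminaries and auxiliary results}

By Nagumo's theorem, see \cite{Blanchini}, a compact convex set $X$ is invariant
if and only if
\begin{equation}\label{nagumo}
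p^TM_jx+\sigma_{V_j}(p)\le0\quad\text{for all $j$, whenever $x\in X$ and }
p^Tx=\sigma_X(p).
\end{equation}
We say that a polytope $P=\{x:p_i^Tx\le b_i,\ i=1,\ldots,N\}$ with $p_i\in\Sp$
has \emph{defect} at most $\delta$ if $p_i^TM_jx+\sigma_{V_j}(p_i)\le\delta$ for
all $i$ and $j$ and all $x\in P$ with $p_i^Tx=b_i$.
Since the expression in \eqref{nagumo} is sublinear in $p$, a polytope with
defect at most $0$ is invariant.

We use the following approximation theorem from \cite{Dudley}.

\begin{theorem}\label{dudley}
For every convex body $K\subset R\B$, there is a polytope $P$ with at most
$C\eps^{-n/2}$ facets and $K\subset P\subset K+\eps\B$, where $C=C(d,R)$.
\end{theorem}

For a convex body $K$, we define
\[\Lambda(y):=\log\int_Ke^{y^Tx}dx,\qquad [u]_y^2:=u^T\nabla^2\Lambda(y)u.\]
For any matrix $M$ and vector $v$, the divergence theorem gives
\begin{equation}\label{div}
r(y):=-\tr M-y^T(M\nabla\Lambda(y)+v)
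=-\int_{\partial K}\nu^T(Mx+v)\,e^{y^Tx-\Lambda(y)}dS,
\end{equation}
where $\nu$ is the outer unit normal.

\begin{lemma}\label{laplace}
The following statements hold for all $y\in\R^d$, with constants depending only
on $d$.
\begin{itemize}
\item[a)] We have $\nabla\Lambda(y)\in K$ and
$|D^k\Lambda(y)[u_1,\ldots,u_k]|\le C\prod_i[u_i]_y$ for $k=3,4$.
If $[u]_y\le c$, then the norms $[\cdot]_y$ and $[\cdot]_{y+u}$ agree up to a
factor $2$.
\item[b)] We have $0\le\sigma_K(y)-y^T\nabla\Lambda(y)\le d$ and $[y]_y\le C$.
\end{itemize}
\end{lemma}

\begin{proof}
a) The derivatives of $\Lambda$ are the cumulants of the log-concave density
$e^{y^Tx-\Lambda(y)}$ on $K$.
By Borell's lemma \cite{Borell}, a real random variable $\xi$ with log-concave
law satisfies $(E|\xi|^k)^{1/k}\le Ck\,E|\xi|$.
With H\"older's inequality, this bounds the cumulants.
The last statement follows by integrating the bound for $k=3$ along a segment.

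b) Apply \eqref{div} with $M=-I$ and a point $v\in K$ with $y^Tv=\sigma_K(y)$.
The right-hand side is nonnegative, so the nonnegative random variable
$\sigma_K(y)-y^Tx$ has mean at most $d$.
By Borell's lemma, its variance $[y]_y^2$ is bounded.
\end{proof}

\section{Systems with one matrix}

In this section, we have $m=1$, and we omit the index $j$.
Optimal normals are obtained by following the adjoint equation for one unit of
time.

\begin{proposition}\label{upper:one}
Under Assumption \ref{body}, there is a polytope $P$ given by at most
$C\eps^{-d/2}$ inequalities, with defect at most $C\eps$ and
$K\subset P\subset K+\eps\B$.
\end{proposition}

\begin{proof}
For $x\in K$ and $v\in V$, the point $x+\eps(Mx+v)$ lies within $C\eps^2$ of a
trajectory in $K$, so
\begin{equation}\label{euler}
\sigma_K((I+\eps M^T)p)+\eps\sigma_V(p)\le\sigma_K(p)+C\eps^2\|p\|.
\end{equation}
For every unit facet normal $p_0$ of the polytope from Theorem \ref{dudley} and
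$0\le k\le k^*:=\lceil1/\eps\rceil$, we impose the inequality $p_k^Tx\le b_k$,
where
\[p_k:=(I+\eps M^T)^kp_0,\qquad b_k:=\sigma_K(p_k)+C_1k\eps^2.\]
These $O(\eps^{-d/2})$ inequalities define a polytope $P$ with
$K\subset P\subset K+\eps\B$.
Since $c\le\|p_k\|\le C$, those with $k=k^*$ are nowhere active on $P$ if $C_1$
is a large constant.
If $k<k^*$, $x\in P$ and $p_k^Tx=b_k$, then \eqref{euler} yields
\[\eps(p_k^TMx+\sigma_V(p_k))\le b_{k+1}-b_k+\eps\sigma_V(p_k)\le C\eps^2.
\qedhere\]
\end{proof}

The matching lower bound holds for individual systems.

\begin{proposition}\label{lower:one}
Let Assumption \ref{stable} hold, let $M$ not be a multiple of the identity, and
let $V=V'+V''$, where $V''$ is compact and convex, and $V'$ is either a ball of
positive radius or a segment $[-b,b]$ with $(M,b)$ controllable.
Then $\mc N(\eps)\ge c\eps^{-d/2}$.
\end{proposition}

\begin{proof}
Write $\sigma(p):=\sigma_{X^*}(p)=\int_0^\infty\sigma_V(e^{tM^T}p)\,dt$ and
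$\omega(p):=M^Tp-(p^TMp)p$.
Note that $\omega\neq0$ almost everywhere on $\Sp$.

We first show that for small $T>0$, the function
$\int_0^T\sigma_{V'}(e^{tM^T}p)\,dt$ is $C^2$ with Hessian of rank $n$ on a
nonempty open set. This is clear for a ball.
For a segment, controllability means that the components of $e^{tM}b$ have
nonzero Wronskian. So for small $T$ and $p\ne0$, the function $p^Te^{tM}b$ has
at most $n$ zeros in $[0,T]$, counted with multiplicity.
Choose $p\neq0$ such that it has zeros $0<t_1<\ldots<t_n<T$.
The vectors $b_i:=e^{t_iM}b$ are independent, because otherwise a further zero
could be prescribed, and the Hessian at $p$ is $2\sum_ib_ib_i^T/|p^TMb_i|$.

The difference between $\sigma$ and this function is convex.
Hence $X^*$ has interior points, and by Alexandrov's theorem on second
derivatives of convex functions, there are $\delta>0$ and a set
$\Omega\subset\Sp$ of positive measure such that every $p\in\Omega$ satisfies
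$\|\omega(p)\|\ge\delta$ and, with $x(p):=\nabla\sigma(p)$,
\begin{equation}\label{curved}
\delta\|p'-p\|^2\le\sigma(p')-p'^Tx(p)\le\delta^{-1}\|p'-p\|^2\quad
\forall\,p'\in\Sp.
\end{equation}
The local inequalities extend to the whole sphere because the zero set of the
middle term is a pointed convex cone.
The left inequality implies $\|x(p)-x(p')\|\ge2\delta\|p-p'\|$ on $\Omega$, so
$x(\Omega)$ has positive area.

For a convex body $X$, the divergence theorem gives
\[\Delta(X):=-\int_{\partial X}(\nu^TMx+\sigma_V(\nu))\,dS
=-\tr M\,\vol X-\int_{\partial X}\sigma_V(\nu)\,dS.\]
Both terms are multiples of mixed volumes, so $\Delta$ is locally Lipschitz with
respect to the Hausdorff distance, see \cite{Schneider}.
If $x\in X^*$ and $p^Tx=\sigma(p)$, then $\sigma(e^{tM^T}p)-p^Te^{tM}x$ is
minimal at $t=0$, which gives $p^TMx+\sigma_V(p)=0$. Hence $\Delta(X^*)=0$.

Now let $P$ be an invariant polytope with $X^*\subset P\subset X^*+\eps\B$.
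On a facet $Q$ with unit normal $a_Q$ and area $|Q|$, the function
$-a_Q^TMx-\sigma_V(a_Q)$ is nonnegative and affine with gradient $-\omega(a_Q)$.
Its mean is its value at the centroid, which is at least $1/d$ times its
oscillation. The width of $Q$ in any tangential direction is at least
$c|Q|/(\operatorname{diam}Q)^{n-1}$. It follows that
\begin{equation}\label{flux}
\sum_Q\frac{\|\omega(a_Q)\|\,|Q|^2}{(\operatorname{diam}Q)^{n-1}}
\le C\Delta(P)\le C\eps.
\end{equation}

Call $Q$ good if it contains a point $x(p)+tp$ with $p\in\Omega$ and $t\ge0$.
The metric projection onto $X^*$ is $1$-Lipschitz, and the images of the good
facets cover $x(\Omega)$, so their total area is at least $c$.
For a good facet, we have $t\le\eps$, hence
$\sigma(a_Q)\le a_Q^Tx(p)+\eps$, and \eqref{curved} gives
$\|a_Q-p\|\le C\sqrt\eps$. In particular, $\|\omega(a_Q)\|\ge\delta/2$.
For $y\in Q$ and $u\in\Sp$, we have $a_Q^T(y-x(p))\ge0$, and by \eqref{curved},
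\[(a_Q+\sqrt\eps u)^T(y-x(p))\le C\eps.\]
Thus $\operatorname{diam}Q\le C\sqrt\eps$.
By \eqref{flux}, the good facets satisfy $\sum|Q|^2\le C\eps^{d/2}$, and by the
Cauchy--Schwarz inequality, there are at least $c\eps^{-d/2}$ of them.
\end{proof}

\section{A smoothed support function}\label{smooth}

Throughout Sections \ref{smooth} to \ref{minimization}, we have $m\ge2$, and
Assumption \ref{body} holds.
Let $\lambda:=\log(1/\eps)$ and $q:=\lambda/\eps$.
For $p\in\Sp$ and a large constant $C_0$, we define
\begin{align*}
&F(p):=\Lambda(qp)+C_0\lambda,\\
&g(p):=q^2\nabla^2\Lambda(qp)+q(I-pp^T)+I,\\
&r_j(p):=-\tr M_j-q\big(p^TM_j\nabla\Lambda(qp)+\sigma_{V_j}(p)\big).
\end{align*}
We extend $F$ and $g$ to $\R^d\setminus\{0\}$ as positively homogeneous
functions of degree one and zero, respectively, and we set
$|u|_p^2:=u^Tg(p)u$ and $J(p):=q^{-n}\det g(p)$. For $p\in\Sp$, we have
\[|u|_p^2=[qu]_{qp}^2+q\|u\wedge p\|^2+\|u\|^2,\qquad
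\|u\|\le|u|_p\le Cq\|u\|,\qquad |p|_p\le C,\]
where the last inequality is Lemma \ref{laplace}b).

The metric $g$ can be very anisotropic, because $K$ need not be smooth.
Parts c) and d) below say that the flow of $A_j$ can distort it quickly only
where the invariance inequality for $F$ has a large slack $r_j$.

\begin{proposition}\label{metric}
The following statements hold for all $p\in\Sp$.
\begin{itemize}
\item[a)] We have $q\sigma_K(p)+1\le F(p)\le q\sigma_K(p)+C\lambda$.
\item[b)] On $\{v:|v|_p\le c\}$, the first and second derivatives of $g(p+v)$
and the second derivative of $F(p+v)$ are bounded by $C$, when vectors and
quadratic forms are measured in $|\cdot|_p$.
Moreover, $\frac12g(p)\le g(p+v)\le2g(p)$.
\item[c)] We have $r_j(p)\ge0$ and
$DF(p)[A_jp]\le-q\sigma_{V_j}(p)-r_j(p)+C\lambda$.
\item[d)] We have $|A_jp|_p\le C\sqrt q+C\lambda(1+r_j(p))$ and
\[\Big|\frac d{dt}\Big|_{t=0}|e^{tA_j}u|^2_{e^{tA_j}p}\Big|
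\le C\lambda^2(1+r_j(p))|u|_p^2\quad\forall\,u\in\R^d.\]
\item[e)] For any small constant $c$, the sphere is covered by sets
$\{p:|p-p_\mu|_{p_\mu}\le c\}$ with $p_\mu\in\Sp$ and
$\sum_\mu\sqrt{J(p_\mu)}\le Cq^{n/2}$.
\end{itemize}
\end{proposition}

\begin{proof}
Write $y:=qp$.

a) Clearly $\Lambda(y)\le\sigma_K(y)+C$.
Integrating over the copy of $K$ shrunk by the factor $1/q$ towards a maximizer
of $y^Tx$ gives $\Lambda(y)\ge\sigma_K(y)-C\lambda$. This proves a).
With Lemma \ref{laplace}b), we also obtain
\begin{equation}\label{entropy}
|\Lambda(y)-y^T\nabla\Lambda(y)+C_0\lambda|\le C\lambda.
\end{equation}

b) The map $v\mapsto(p+v)/\|p+v\|$ has bounded first and second derivatives with
respect to $|\cdot|_p$, because $\|v\|\le|v|_p$ and $|p|_p\le C$.
Splitting off the components along $p$ shows that
$\sqrt q\|u\wedge u'\|\le3|u|_p|u'|_p$.
Together with Lemma \ref{laplace}a), this proves the statements on $g$.
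With $\theta(t):=\|p+v+tu\|$ and $y(t):=q(p+v+tu)/\theta(t)$, we compute
\[\frac{d^2}{dt^2}F(p+v+tu)
=\ddot\theta\,\big(\Lambda(y)-y^T\nabla\Lambda(y)+C_0\lambda\big)
+\theta\,[\dot y]_y^2.\]
At $t=0$, we have $\ddot\theta=\|u\wedge(p+v)\|^2/\theta^3\le C|u|_p^2/q$, so
the claim follows from \eqref{entropy}.

c) Choose $v\in V_j$ with $p^Tv=\sigma_{V_j}(p)$, and let $r$ be the function
\eqref{div} for $M_j$ and this fixed $v$.
Then $r(y)=r_j(p)$, and $r\ge0$ by \eqref{nagumo}.
With $\kappa:=p^TA_jp$, we find
\[DF(p)[A_jp]=D\Lambda(y)[A_jy]
+\kappa\big(\Lambda(y)-y^T\nabla\Lambda(y)+C_0\lambda\big),\]
and we apply \eqref{entropy}.

d) Let $[u]_y+\|u\|/q\le c$, and let $\xi(x):=u^T(x-\nabla\Lambda(y))$.
By \eqref{div} and \eqref{nagumo}, there is a nonnegative measure $\vartheta$ of
mass $r(y)$ with
\[r(y+tu)=e^{-\chi(t)}\int e^{t\xi}d\vartheta,\qquad
\chi(t):=\Lambda(y+tu)-\Lambda(y)-tu^T\nabla\Lambda(y).\]
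Since $\chi(\pm1)\le1$ and $r(y\pm u)\le Cq$, we have
$\int e^{|\xi|}d\vartheta\le Cq$.
For $k=1,2$, the inequality $|\xi|^k\le(2\log q)^k+Ce^{|\xi|}/q$ therefore gives
$\int|\xi|^kd\vartheta\le C\lambda^k(1+r(y))$. By homogeneity,
\begin{equation}\label{Dr}
|D^kr(y)[u,\ldots,u]|\le C\lambda^k(1+r(y))\big([u]_y+\|u\|/q\big)^k
\quad\forall\,u\in\R^d,\ k=1,2.
\end{equation}
Differentiating $r(y)=-\tr M_j-D\Lambda(y)[A_jy]-y^Tv$ yields
\begin{align*}
&Dr(y)[A_jy]=-[A_jy]_y^2+O(q),\\
&D^2r(y)[u,u]=-D^3\Lambda(y)[A_jy,u,u]-2D^2\Lambda(y)[A_ju,u].
\end{align*}
The first identity and \eqref{Dr} give the bound for $|A_jp|_p$.
Along the flow, the normalized point $y$ has velocity $A_jy-\kappa y$.
By the second identity, the derivative of the first summand of the squared norm
is
\[-D^2r(y)[qu,qu]-\kappa D^3\Lambda(y)[y,qu,qu],\]
which is bounded as claimed by \eqref{Dr} and Lemma \ref{laplace}.
The derivatives of the other two summands are at most $C$ times their values.

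e) Let $H$ be the Hessian of the function $\Lambda(qp)/q+\|p\|^2$ on $\R^d$.
Its gradient maps $\B$ injectively into $K+2\B$, and $H\ge I$.
On $p^\perp$, we have $g(p)\le qH(p)$, so $J(p)\le Cp^T\cof(H(p))p$ on $\Sp$.
The cofactor matrix of a Hessian is divergence free, and hence
\[\int_\Sp J\le C\int_\B\tr\cof H\le C\int_\B\det H\le C\vol(K+2\B)\le C.\]
Take a maximal family of disjoint ellipsoids $\{x:|x-p_\mu|_{p_\mu}\le c/10\}$
with $p_\mu\in\Sp$.
By b), the enlarged ellipsoids cover $\Sp$, and the integral of $J$ over the
$\mu$-th small ellipsoid is at least a constant times
$q^{-n/2}\sqrt{J(p_\mu)}$. These integrals sum to at most $\int_{2\B}J\le C$.
\end{proof}

\section{Coordinates adapted to the commutators}

We work with time scales $\tau$ and corresponding length scales $s$, where
\[0<\tau\le\bar\tau:=\eps^{1/(2w_n-1)},\qquad
s:=\sqrt{\lambda\tau}\le\bar s:=\sqrt{\lambda\bar\tau}.\]
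Note that $\bar s\lambda^2\to0$ as $\eps\to0$.
For $\tau>\eps$, let $E_\tau$ be the convex hull of all matrices of norm at most
$\tau^{w_n}$ and all matrices $\pm\tau^wA$, where $A$ is a commutator of length
$w<w_n$ in $A_1,\ldots,A_m$.
For $\tau\le\eps$, let $E_\tau$ be the set of all matrices of norm at most
$\tau^{w_n+3}$.
These sets increase with $\tau$, their elements have norm at most $C\tau$, and
$[E_\tau,E_\tau]\subset CE_\tau$.

The next lemma provides the scales below which the dynamics move a direction $p$
essentially within a space of dimension $i$.
Here $\dist_p$ is the distance in the norm $|\cdot|_p$.

\begin{lemma}\label{scales}
For every $p\in\Sp$, there are numbers
$\eps\le t_1(p)\le\ldots\le t_n(p)\le\bar\tau$ and subspaces $U_i(p)\ni p$ of
dimension $i$ with the following properties.
\begin{itemize}
\item[a)] If $\tau\le t_i(p)$ and $Y\in E_\tau$, then
$\dist_p(Yp,U_i(p))\le Cs$.
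\item[b)] There are a permutation $\pi$ and numbers $\beta_i\ge1$ with
\[\prod_{i=1}^n\beta_i\le\sqrt{J(p)},\qquad
t_i(p)\ge\eps^{1/(2w_{\pi(i)}-1)}\beta_i^{-2/3}.\]
\end{itemize}
\end{lemma}

\begin{proof}
Choose a Euclidean orthonormal basis $p,f_1,\ldots,f_n$ such that $h_k(A)p$ lies
in the span of $p,f_1,\ldots,f_k$ for all $k\le n$.
For $Y\in E_\tau$, we then have $|f_k^TYp|\le C\tau^{w_k}$.

Let $U_1:=\R p$. Given $U_i$, define $\beta_{ik}:=\dist_p(f_k,U_i)/\sqrt q\ge1$
for all indices $k$ not used so far. Let $\pi(i)$ be such an index that
minimizes $(\eps/\beta_{ik}^2)^{1/(2w_k-1)}$, and let $t_i$ be the larger of
this minimum and $\eps$.
Set $\beta_i:=\beta_{i\pi(i)}$ and $U_{i+1}:=U_i+\R f_{\pi(i)}$.
The $t_i$ increase, because the $\beta_{ik}$ decrease with $i$.

If $\eps<\tau\le t_i$, then $\tau^{w_k}\sqrt q\beta_{ik}\le\sqrt{q\eps\tau}=s$
for all unused $k$, which proves a).
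If $\tau\le\eps$, then $|Yp|_p\le Cq\tau^4\le Cs$.
Finally, we have $\det g(p)=|p|_p^2\prod_iq\beta_i^2$.
The lower bound for $t_i$ follows from $t_i\ge\eps$ if $w_{\pi(i)}=1$, and from
$2/(2w_{\pi(i)}-1)\le2/3$ otherwise.
\end{proof}

To keep track of the metric, we lift the problem to frames.
A \emph{frame} at $p\neq0$ is a matrix $a$ such that $a^Tg(p)a=I$ and $ae_d$ is
a positive multiple of $p$.
It is unique up to right multiplication by the group $\mc R$ of orthogonal
matrices that fix $e_d$. Let
\[H_\tau:=\{Z\in\R^{d\times d}:\|Z\|\le1,\ \dist(Ze_d,\R e_d)\le s\}.\]
This set increases with $\tau$, it is invariant under conjugation by $\mc R$,
and $H_\tau H_\tau\subset2H_\tau$.
We equip the Lie algebra $\mf h:=\R^{d\times d}\times\R^{d\times d}$ with the
norm $\|\cdot\|_\tau$ whose unit ball is $E_\tau\times H_\tau$, and we write
\[e^W\cdot a:=e^Yae^{-Z}\quad\text{for }W=(Y,Z)\in\mf h.\]
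For $k\in\mc R$, we have
\begin{equation}\label{conj}
e^W\cdot(ak)=(e^{W'}\cdot a)k\quad\text{with}\quad
W':=(Y,kZk^T),\quad\|W'\|_\tau=\|W\|_\tau.
\end{equation}
Since $\|[W,W']\|_\tau\le C\|W\|_\tau\|W'\|_\tau$ for all $W,W'\in\mf h$, the
Baker--Campbell--Hausdorff series $W*W'$ converges for
$\|W\|_\tau,\|W'\|_\tau\le c$, and its derivatives of each fixed order are
bounded in $\|\cdot\|_\tau$, uniformly in $\tau$.

It is essential that the constants in the following lemma do not depend on
$a_0$.

\begin{lemma}\label{chart}
Let $a_0$ be an invertible matrix, and consider the subalgebras
\[\mf s:=\{(Y,a_0^{-1}Ya_0):Y\in\R^{d\times d}\},\qquad
\mf o:=\{(0,O):O^T=-O,\ Oe_d=0\}.\]
There are a complement $T$ of $\mf o\oplus\mf s$ in $\mf h$ with a Euclidean
norm $\|\cdot\|_\tau\le|\cdot|\le C\|\cdot\|_\tau$ and a smooth $T$-valued map
$u$ on an open set of matrices with the following properties.
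\begin{itemize}
\item[a)] We have $u(ak)=u(a)$ for $k\in\mc R$, as well as
$a\in(e^{u(a)}\cdot a_0)\mc R$, and $u(e^U\cdot a_0)=U$ for $U\in T$ with
$|U|\le c$.
\item[b)] If $|u(a)|\le c$, then $W\mapsto u(e^W\cdot a)$ is defined for
$\|W\|_\tau\le c$, and its first and second derivatives are bounded by $C$.
\item[c)] For $a=a_0$, the derivative of this map at $0$ is the projection onto
$T$ along $\mf o\oplus\mf s$.
\end{itemize}
\end{lemma}

\begin{proof}
If $(0,O)\in\mf o$ has distance $\delta$ from $\mf s$, then $a_0^{-1}Ya_0=O+Z$
with $\|Y\|,\|Z\|\le C\delta$.
Comparing the traces of the squares gives
$\|O\|_F^2\le C\delta^2+C\delta\|O\|_F$, so $\|(0,O)\|_\tau=\|O\|\le C\delta$.
John's theorem provides a Euclidean norm on $\mf h$ as stated, and we let $T$ be
the orthogonal complement of $\mf o\oplus\mf s$.
Then all three projections in $\mf h=\mf o\oplus T\oplus\mf s$ are bounded by
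$C$. By the inverse function theorem, every $W$ with $\|W\|_\tau\le c$ has a
representation
\[W=W_{\mf o}*\Pi(W)*W_{\mf s},\qquad
W_{\mf o}\in\mf o,\quad\Pi(W)\in T,\quad W_{\mf s}\in\mf s.\]
It is unique among factors in a ball of constant radius, and $\Pi$ has bounded
first and second derivatives.

For a small constant $\delta$, we define
\[u((e^W\cdot a_0)k):=\Pi(W)\quad\text{for }\|W\|_\tau<\delta,\ k\in\mc R.\]
To see that this is consistent, let $(e^W\cdot a_0)k=e^{W'}\cdot a_0$. Then
\[e^{-Z}ke^{Z'}=a_0^{-1}e^{-Y}e^{Y'}a_0,\]
and taking traces yields $\|k-I\|_F^2=2(d-\tr k)\le C\delta$.
So $k=e^{-O}$ with $(0,O)\in\mf o$ and $\|O\|\le C\sqrt\delta$.
The element $S=(S_1,S_2):=(-W')*(0,O)*W$ satisfies $e^S\cdot a_0=a_0$, which
means that $S_1$ and $a_0S_2a_0^{-1}$ have the same exponential.
Both have spectrum close to zero, so they coincide, and $S\in\mf s$.
Now $W'=(0,O)*W*(-S)$, and uniqueness gives $\Pi(W')=\Pi(W)$.

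Statements a) and c) follow from the definition.
Statement b) follows from \eqref{conj} and
$u(e^W\cdot e^U\cdot a_0)=\Pi(W*U)$.
\end{proof}

A \emph{cell} $\alpha$ of level $i$ consists of a center $p_\alpha\in\Sp$, a
frame $a_\alpha$ at $p_\alpha$, a scale $\tau_\alpha\le t_i(p_\alpha)$ and a
unit vector $\xi_\alpha\perp a_\alpha^{-1}U_i(p_\alpha)$.
In particular, $\xi_\alpha\perp e_d$.
Let $s_\alpha:=\sqrt{\lambda\tau_\alpha}$, let $u_\alpha$ be the map from Lemma
\ref{chart} for $a_\alpha$ and $\tau_\alpha$, and define
\[z_\alpha:=\varphi_\alpha\circ u_\alpha,\qquad
\varphi_\alpha(Y,Z):=s_\alpha^{-1}\xi_\alpha^T(a_\alpha^{-1}Ya_\alpha-Z)e_d.\]
The functional $\varphi_\alpha$ vanishes on $\mf o\oplus\mf s$, and by Lemma
\ref{scales}a), its norm is at most $C$.
We define a scaled gradient $\nabla_\alpha(a)\in e_d^\perp$ by
\[\zeta^T\nabla_\alpha(a):=\frac d{dt}\Big|_{t=0}
z_\alpha\big(a(I+ts_\alpha\zeta e_d^T)\big)\quad\forall\,\zeta\in e_d^\perp.\]
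Then $\nabla_\alpha(ak)=k^T\nabla_\alpha(a)$ for $k\in\mc R$.
Since $\|(0,s_\alpha\zeta e_d^T)\|_{\tau_\alpha}=\|\zeta\|$, Lemma \ref{chart}
gives
\begin{equation}\label{gradient}
\nabla_\alpha(a_\alpha)=\xi_\alpha,\qquad
\|\nabla_\alpha(e^W\cdot a)-\nabla_\alpha(a)\|\le C\|W\|_{\tau_\alpha}
\end{equation}
for $|u_\alpha(a)|,\|W\|_{\tau_\alpha}\le c$.
By evaluating them at any frame, we regard $u_\alpha$ and $z_\alpha$ also as
functions of $p$, homogeneous of degree zero.

\begin{lemma}\label{regular}
Let $\alpha$ be a cell with scales $\tau$ and $s$, and let $a$ be a frame at
$p\in\Sp$ with $|u_\alpha(a)|\le c$.
\begin{itemize}
\item[a)] On $\{v:|v|_p\le c\}$, the first and second derivatives of
$v\mapsto u_\alpha(p+sv)$ with respect to $|\cdot|_p$ are bounded by $C$.
For $\zeta\in e_d^\perp$, we have
\[s\,Dz_\alpha(p)\big[|p|_p\,a\zeta\big]=\zeta^T\nabla_\alpha(a)+O(s\|\zeta\|).\]
\item[b)] We have $s^2|Du_\alpha(p)[A_jp]|\le C\lambda+C\bar s\lambda^2r_j(p)$.
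\end{itemize}
\end{lemma}

\begin{proof}
a) Orthonormalize $p+v,ae_n,\ldots,ae_1$ with respect to $g(p+v)$.
By Proposition \ref{metric}b), this yields a frame $ae^{-Z(v)}$ at $p+v$, where
$Z(0)=0$ and $Z$ has bounded first and second derivatives in the spectral norm.
Since $\|(0,Z)\|_\tau\le\|Z\|/s$, the first claim follows from Lemma
\ref{chart}b). We note for later use that, for any frame $a$ at any $p\in\Sp$,
\begin{equation}\label{nearframe}
p+sv\text{ has a frame }e^W\cdot a\text{ with }\|W\|_\tau\le C|v|_p.
\end{equation}
For $v=t|p|_pa\zeta$, the last column of $e^{-Z(v)}$ is parallel to
$e_d+t\zeta$. So the derivative of $-Z$ at $t=0$ is $\zeta e_d^T+Z_1$ with
$Z_1e_d\in\R e_d$ and $\|(0,Z_1)\|_\tau=\|Z_1\|\le C\|\zeta\|$.
This proves the second claim.

b) Let $\tau>\eps$, so that $\tau A_j\in E_\tau$.
Orthonormalize the columns of $e^{tA_j}a$ with respect to $g(e^{tA_j}p)$,
starting with the last one.
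By Proposition \ref{metric}d), this yields a frame $e^{tA_j}ae^{-Z(t)}$ with
$Z(t)e_d\in\R e_d$ and $\|\dot Z(0)\|\le C\lambda^2(1+r_j(p))$. Hence
\[|Du_\alpha(p)[A_jp]|\le C\|(A_j,\dot Z(0))\|_\tau
\le C/\tau+C\lambda^2(1+r_j(p)),\]
and we multiply by $s^2=\lambda\tau$.
If $\tau\le\eps$, then $s\sqrt q\le\lambda$.
By a), the left-hand side is at most $Cs|A_jp|_p$, and we use the first estimate
in Proposition \ref{metric}d).
\end{proof}

\section{Construction of the polytope via minimization}\label{minimization}

Let $\rho>0$ be a small constant. The domain of a cell is the compact set
\[D_\alpha:=\{p\in\Sp:u_\alpha(p)\text{ is defined and }|u_\alpha(p)|\le\rho\}.\]
We call two points \emph{$\tau$-close} if they have frames with $a'=e^W\cdot a$
and $\|W\|_\tau\le\eta$.
Here $\eta:=c\rho$ is chosen so that every point which is $\tau_\alpha$-close to
$p_\alpha$ satisfies $|u_\alpha|\le\rho/2$.

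We construct a tree of \emph{chains} $(\alpha_n,\ldots,\alpha_i)$, where
$\alpha_k$ is a cell of level $k$.
Within a chain, we abbreviate the index $\alpha_k$ by $k$.
The domain of a chain is the intersection of the domains of its cells.
The root is the empty chain, with domain $\Sp$ and $\tau_{n+1}:=\infty$.

Let $(\alpha_n,\ldots,\alpha_{i+1})$ be a chain with domain $D$, where $i\ge1$.
For $p\in D$, let $\tau^*(p)$ be the largest integer power of two that does not
exceed $\min\{t_i(p),\tau_{i+1}/4\}$. Only finitely many values occur.
For each such value $\tau$, choose a maximal subset of
$\{p\in D:\tau^*(p)=\tau\}$ in which no two points are $\tau$-close.
Each of its points becomes the center of a child $\alpha$ of level $i$ and scale
$\tau$. The vector $\xi_\alpha$ may be chosen in a space of dimension $n-i+1$,
and we choose it orthogonal to the $n-i$ vectors $\nabla_k(a_\alpha)$, $k>i$.
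Chains of length $n$ are called complete.

\begin{lemma}\label{tree}
If $\rho$ is sufficiently small, then the following statements hold.
\begin{itemize}
\item[a)] For $p\in\Sp$, at most $C=C(\rho)$ children of a given chain have
scale $\tau$ and a domain containing the direction of a vector $p+sv$ with
$|v|_p\le c$. In particular, the tree is finite.
\item[b)] If $p$ lies in the domain of $(\alpha_n,\ldots,\alpha_i)$, then the
linear map $v\mapsto(s_kDz_k(p)[v])_{k\ge i}$ has a right inverse of norm at
most $C$ with respect to $|\cdot|_p$.
\end{itemize}
\end{lemma}

\begin{proof}
a) Fix a frame $a$ at $p$.
By \eqref{nearframe}, \eqref{conj} and Lemma \ref{chart}a), the center of each
such child has a frame $e^W\cdot a$, where $W$ lies in a small ball of constant
radius. For distinct centers, we have $\|W'*(-W)\|_\tau>\eta$, and hence
$\|W'-W\|_\tau\ge c\eta$. A volume comparison in $\mf h$ bounds their number.

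b) Let $i\le k<l$, and choose the frame $a=e^U\cdot a_k$ at $p$ with
$\|U\|_{\tau_l}\le\|U\|_{\tau_k}\le\rho$.
By \eqref{gradient}, we have $\nabla_k(a)=\xi_k+O(\rho)$ and
$\nabla_l(a)=\nabla_l(a_k)+O(\rho)$, so the inner product of these vectors is
$O(\rho)$. Similarly, all $\nabla_k(a)$ have length $1+O(\rho)$.
Their Gram matrix does not depend on the frame, so it equals $I+O(\rho)$.
The claim follows from Lemma \ref{regular}a).
\end{proof}

From now on, the number $\rho$ is fixed.
For a large constant $L$, which will be chosen in Lemma \ref{crease}, we define
\begin{align*}
&\psi_\alpha(p):=s_\alpha^2\Big(\frac{8|u_\alpha(p)|^2}{\rho^2}-3
+\dist(Lz_\alpha(p),\Z)\Big),\\
&\psi(p):=\min\Big\{\sum_{i=1}^n\psi_{\alpha_i}(p):
(\alpha_n,\ldots,\alpha_1)\text{ is a chain whose domain contains }p\Big\}.
\end{align*}
We extend $\psi$ homogeneously of degree zero, and we set
\[G(p):=\frac{F(p)+\|p\|\psi(p)}q,\qquad
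P:=\{x\in\R^d:p^Tx\le G(p)\ \forall\,p\in\Sp\}.\]

If $p$ lies in the domain of an incomplete chain, then by maximality, this chain
has a child $\alpha$ of scale $\tau^*(p)$ with $|u_\alpha(p)|\le\rho/2$, so that
\begin{equation}\label{default}
\psi_\alpha(p)\le-\lambda\tau^*(p)/2.
\end{equation}
Thus every such chain can be completed by cells with negative contributions at
$p$. In particular, $\psi$ is well-defined and lower semicontinuous.
On the other hand, $\psi_k\ge-3s_k^2$ and $s_{k-1}^2\le s_k^2/4$ imply
\begin{equation}\label{tail}
\sum_{k<i}\psi_k\ge-s_i^2
\end{equation}
in every complete chain. Hence $-1\le-4\bar s^2\le\psi\le0$, and Proposition
\ref{metric}a) gives
\begin{equation}\label{sandwich}
K\subset P\subset K+C\eps\B.
\end{equation}

\begin{lemma}\label{optimal}
If a chain attains the minimum in $\psi(p)$, then $|u_i(p)|^2\le\rho^2/2$ and
$\tau_i\ge c\,t_i(p)$ for all $i$.
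\end{lemma}

\begin{proof}
Let $\tau^*(p)$ belong to the chain $(\alpha_n,\ldots,\alpha_{i+1})$.
By \eqref{tail}, optimality and \eqref{default}, we have
\[-4s_i^2\le\psi_i(p)-s_i^2\le\sum_{k\le i}\psi_k(p)\le-\lambda\tau^*(p)/2.\]
So $\psi_i(p)\le s_i^2$, which implies the first claim, and
$\tau_i\ge\min\{t_i(p),\tau_{i+1}/4\}/16$.
Since $t_i\le t_{i+1}$, the second claim follows by downward induction.
\end{proof}

We call $p\in\Sp$ a \emph{contact direction} if $p^Tx=G(p)$ for some $x\in P$.
Such a direction lies on a crease of every level.

\begin{lemma}\label{crease}
If the constant $L$ is sufficiently large, then every contact direction $p$ and
every chain attaining the minimum in $\psi(p)$ satisfy $Lz_i(p)\in\Z$ for all
$i$.
\end{lemma}

\begin{proof}
The constants in this proof do not depend on $L$.
Let $x\in P$ with $p^Tx=G(p)$, and assume that there is a largest index $i$ with
$Lz_i(p)\notin\Z$.
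By Lemma \ref{tree}b), there is a vector $v$ with
\[|v|_p\le C,\qquad s_iDz_i(p)[v]=\pm1,\qquad Dz_k(p)[v]=0\quad\forall\,k\neq i.\]
Subtracting a multiple of $p$, we may assume that $p^Tv=0$.
Let $p(t):=p+ts_iv$, and choose the sign of $v$ so that $\dist(Lz_i(p(t)),\Z)$
has right derivative $-L$ at $t=0$.

By Lemmas \ref{optimal} and \ref{regular}a), the direction of $p(t)$ lies in the
domain of $(\alpha_n,\ldots,\alpha_i)$ for $|t|\le c$. On this interval,
\[\Theta(t):=F(p(t))-q\,p(t)^Tx
+\sum_{k\ge i}s_k^2\Big(\frac{8|u_k(p(t))|^2}{\rho^2}-3\Big)\]
satisfies $|\Theta''|\le Cs_i^2$ by Proposition \ref{metric}b) and Lemma
\ref{regular}a). For $k>i$, we have
\begin{equation}\label{higher}
s_k^2\dist(Lz_k(p(t)),\Z)\le CLs_i^2t^2.
\end{equation}
Since $x\in P$, $\|p(t)\|\ge1$ and $\psi\le0$, we have
\begin{equation}\label{touch}
0\le F(p(t))-q\,p(t)^Tx+\psi(p(t)),
\end{equation}
with equality at $t=0$. By \eqref{tail}, this equality gives
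$\Theta(0)\le s_i^2$.

For small $t>0$, we bound $\psi(p(t))$ in \eqref{touch} by the value of the
given complete chain. Its terms $\psi_k$ with $k<i$ have derivative
$O(s_ks_i)$ at $t=0$, because $Dz_k(p)[v]=0$. Hence
\[\Theta'(0)\ge(L-C)s_i^2.\]
For $t=-4/L$, we keep $\alpha_n,\ldots,\alpha_i$ and complete this chain as in
\eqref{default}. With \eqref{higher} and \eqref{touch}, we obtain
\[0\le\Theta(-4/L)+\frac{s_i^2}2+\frac{Cs_i^2}L
\le s_i^2\Big(1-4+\frac12+\frac CL\Big),\]
which is impossible for large $L$.
\end{proof}

From now on, the number $L$ is fixed as well.

\begin{lemma}\label{count}
There are at most $C\eps^{-\gamma}$ contact directions.
\end{lemma}

\begin{proof}
Assign an optimal chain to every contact direction.
We first count the contact directions which lie in one set
$\{|p-p_\mu|_{p_\mu}\le c\}$ from Proposition \ref{metric}e) and whose chain has
given scales $\tau_n,\ldots,\tau_1$.
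We represent directions by points of the hyperplane $p_\mu+p_\mu^\perp$ with the
norm $|\cdot|_{p_\mu}$, which is comparable to all norms $|\cdot|_p$ in this
set. The projection onto $p_\mu^\perp$ along $p$ is bounded in this norm, so
Lemma \ref{tree}b) remains valid on the hyperplane.

Consider a chain $(\alpha_n,\ldots,\alpha_i)$, and let $\Gamma$ be the set of
points in its domain with $Lz_k\in\Z$ for all $k\ge i$.
Take a ball of radius $\delta s_i$ centered in $\Gamma$, where $\delta$ is a
small constant. By Lemma \ref{regular}a), each $z_k$ varies by less than $1/L$
in this ball, and the differential of $s_kz_k$ varies by $O(\delta)$.
By Lemma \ref{tree}b), the part of $\Gamma$ in the ball is therefore a
$C$-Lipschitz graph over a subset of a space of dimension $i-1$.
For $i\ge2$, it follows that the part of $\Gamma$ in any ball of radius $s_i$ is
covered by $C(s_i/s_{i-1})^{i-1}$ balls of radius $s_{i-1}$.
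For $i=1$, it consists of at most $C$ points.

We start with $Cs_n^{-n}$ balls of radius $s_n$.
By Lemma \ref{tree}a), a ball of radius $s_i$ leaves at most $C$ choices for
$\alpha_i$, once the preceding cells are given.
Descending through the levels and using Lemma \ref{crease}, we bound the number
in question by
\begin{equation}\label{local}
Cs_n^{-n}\prod_{i=2}^n\Big(\frac{s_i}{s_{i-1}}\Big)^{i-1}
=C\prod_{i=1}^ns_i^{-1}=C\lambda^{-n/2}\prod_{i=1}^n\tau_i^{-1/2}.
\end{equation}

By Lemmas \ref{optimal} and \ref{scales}b), the scales that occur satisfy
$\tau_i\ge c\,\eps^{1/(2w_{\pi(i)}-1)}\beta_i^{-2/3}$ for some permutation $\pi$
and some powers of two $\beta_i\ge1$ with $\prod_i\beta_i\le C\sqrt{J(p_\mu)}$.
For fixed $\pi$ and $\beta$, the sum of \eqref{local} over these scales is a
product of geometric series.
Since $\sum_i\frac1{2(2w_i-1)}=\gamma-\frac n2$, it is at most
\[C\lambda^{-n/2}\eps^{n/2-\gamma}\prod_i\beta_i^{1/3}
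\le Cq^{-n/2}\eps^{-\gamma}\sqrt{J(p_\mu)}\prod_i\beta_i^{-2/3}.\]
The last product has a bounded sum over all $\beta$.
Summation over $\pi$ and $\mu$ and Proposition \ref{metric}e) complete the
proof.
\end{proof}

We can now extend Proposition \ref{upper:one} to several matrices.

\begin{proposition}\label{upper}
Under Assumption \ref{body}, the set $P$ is a polytope given by at most
$C\eps^{-\gamma}$ inequalities, with defect at most $C\eps$ and
$K\subset P\subset K+C\eps\B$.
\end{proposition}

\begin{proof}
The inclusions are \eqref{sandwich}.
Since $G$ is lower semicontinuous, every $x\in\partial P$ satisfies $p^Tx=G(p)$
for some $p\in\Sp$.
As $P$ has interior points, it is the intersection of the half-spaces belonging
to the contact directions, which were counted in Lemma \ref{count}.

Let $x\in P$ and $p\in\Sp$ with $p^Tx=G(p)$, fix an optimal chain at $p$, and
let $p(t):=e^{tA_j}p$. By Lemma \ref{optimal}, we have
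\[q\,p(t)^Tx\le F(p(t))+\|p(t)\|\sum_i\psi_i(p(t))\]
for small $t$, with equality at $t=0$.
We take right derivatives and use Proposition \ref{metric}c) and Lemma
\ref{regular}b) to obtain
\[q\,p^TM_jx\le-q\sigma_{V_j}(p)+C\lambda-(1-C\bar s\lambda^2)r_j(p).\]
Since $r_j(p)\ge0$, $\bar s\lambda^2\to0$ and $\lambda/q=\eps$, the defect is at
most $C\eps$.
\end{proof}

\section{A lower bound for several matrices}

Let $m\ge2$. We first find rotations whose commutators are as independent as the
dimension permits. The construction uses the classical extension of a graded Lie
algebra by its degree derivation.

\begin{lemma}\label{free}
There are skew-symmetric $S_1,\ldots,S_m\in\R^{d\times d}$ and $e\in\Sp$ such
that $e,h_1(S)e,\ldots,h_n(S)e$ is a basis of $\R^d$.
\end{lemma}

\begin{proof}
The $h_i$ with $i>n$ span an ideal. Let $\mf n$ be the quotient, and identify
$\R^d$ with $\R e\oplus\mf n$, where $e,h_1,\ldots,h_n$ is orthonormal and $e$
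has degree zero.
For homogeneous $h$, let $T(h)e:=\deg(h)h$ and $T(h)h':=[h,h']$.
This is a representation by the Jacobi identity and because
$[T(h),T(h')]e=(\deg h+\deg h')[h,h']$.
The image $T_j$ of the $j$-th generator raises degrees by one, and $T_j^T$
lowers them by one.
For $S_j:=T_j-T_j^T$, the vector $h_i(S)e$ therefore equals $w_ih_i$ plus terms
of lower degree.
\end{proof}

\begin{proposition}\label{lower}
Let $S_1,\ldots,S_m$ be as in Lemma \ref{free}, and assume that the function
$f(x):=\max_{l\le N}a_l^Tx$ satisfies
\[1-\eps\le f(x)\le1,\qquad f(e^{tS_j}x)\le f(x)+\eps t\]
for all $x\in\Sp$, $t\ge0$ and $j$. Then $N\ge c\eps^{-\gamma}$.
\end{proposition}

\begin{proof}
Rotations preserve the integral of $f$ over $\Sp$, so
$\|f\circ e^{\pm tS_j}-f\|_{L^1}\le C\eps t$.
Fix $i\le n$, and let $w:=w_i$ and $\tau:=\eps^{1/(2w-1)}$.
The group commutator corresponding to $h_i$ is a product $k$ of boundedly many
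factors $e^{\pm\tau S_j}$, so
\[k^{\pm1}=I\pm\tau^wh_i(S)+O(\tau^{w+1}),\qquad
\|f\circ k^{\pm1}-f\|_{L^1}\le C\eps\tau.\]
Let $a(x)$ be the first $a_l$ that is active at $x\in\Sp$.
Since $\|a(x)\|\le1$ and $a(x)^Tx\ge1-\eps$, the component of $a(x)$ orthogonal
to $x$ has norm at most $\sqrt{2\eps}$.
Moreover, $x^T(k^{\pm1}x-x)=-\frac12\|k^{\pm1}x-x\|^2=O(\tau^{2w})$. Hence
\begin{align*}
f(k^{\pm1}x)-f(x)&\ge a(x)^T(k^{\pm1}x-x)\\
&\ge\pm\tau^wa(x)^Th_i(S)x-C\tau^{2w}-C\sqrt\eps\,\tau^{w+1}.
\end{align*}
Using $\eps\tau=\tau^{2w}$ and $\sqrt\eps\,\tau\le\tau^w$, we conclude that
\[\int_\Sp|a(x)^Th_i(S)x|\,dx\le C\tau^w=C\eps^{w_i/(2w_i-1)}.\]

Fix a small cap around $e$. By Markov's inequality, at least half of it consists
of points with $|a(x)^Th_i(S)x|\le C\eps^{w_i/(2w_i-1)}$ for all $i\le n$.
Consider those points for which $a(x)$ is a given vector $a$.
This vector is close to $e$, so $|\det(a,h_1(S)a,\ldots,h_n(S)a)|\ge c$.
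By skew-symmetry, the segments from the origin to these points lie in the
parallelepiped
\[\{x:|x^Ta|\le1,\ |x^Th_i(S)a|\le C\eps^{w_i/(2w_i-1)}\ \forall\,i\le n\},\]
whose volume is at most $C\eps^\gamma$. Thus $N\eps^\gamma\ge c$.
\end{proof}

\section{The optimal number of facets}

A small inflation of the control sets absorbs the defect, and we arrive at the
main result.

\begin{theorem}\label{main}
Let $d\ge2$ and $m\ge1$, and let $\gamma=\gamma(m,d)$ be given by \eqref{gamma}.
The following statements hold for all sufficiently small $\eps>0$.
\begin{itemize}
\item[a)] Every system \eqref{cs} with Assumption \ref{stable} satisfies
$\mc N(\eps)\le C\eps^{-\gamma}$.
\item[b)] There is such a system with $V_1=\ldots=V_m=\B$ and
$\mc N(\eps)\ge c\eps^{-\gamma}$.
\item[c)] Every controllable system $\dot x=Mx+bu$, $u\in[-1,1]$, with a Hurwitz
matrix $M$ satisfies $c\eps^{-d/2}\le\mc N(\eps)\le C\eps^{-d/2}$.
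\end{itemize}
\end{theorem}

\begin{proof}
a) Scale $\|\cdot\|_\ell$ so that its unit ball $B_\ell$ contains $\B$.
If $x\in B_\ell$ and $p^Tx=\sigma_{B_\ell}(p)$, then
$p^TM_jx\le-\ell\sigma_{B_\ell}(p)\le-\ell\|p\|$.
By \eqref{nagumo}, the set $K:=X^*+\delta B_\ell$ is therefore invariant for the
system with control sets $V_j+\ell\delta\B$.
For $\delta\le1$, the constant $R$ can be chosen independently of $\delta$.
We apply Proposition \ref{upper:one} or \ref{upper} to this system with accuracy
$c\delta$, where $c\le1$ is so small that the defect is at most $\ell\delta$.
The resulting polytope has at most $C\delta^{-\gamma}$ facets, it is invariant
for the original system, and it lies between $X^*$ and $X^*+C\delta\B$.
Now take $\delta:=\eps/C$.

b) For $m=1$, this follows from Proposition \ref{lower:one}.
For $m\ge2$, let $M_j:=S_j-I$ with $S_j$ from Lemma \ref{free}.
The ball $\B$ is invariant, and it is the limit set of each single mode, so
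$X^*=\B$.
Let $P$ be an invariant polytope with $\B\subset P\subset(1+\eps)\B$ and facet
inequalities $a_l^Tx\le1$, and let $f(x):=\max_la_l^Tx$.
Then $1-\eps\le f\le1$ on $\Sp$, and $\|a_l\|\ge1-\eps$.
If $a_l$ is active at $x\in\Sp$, then \eqref{nagumo} at the point $x/f(x)$ gives
$a_l^TS_jx\le f(x)(1-\|a_l\|)\le\eps$.
Hence Proposition \ref{lower} applies.

c) This follows from a) and Proposition \ref{lower:one}.
\end{proof}

The Lyapunov exponent $\chi$ of arbitrary matrices $M_1,\ldots,M_m$ is the
infimum of all numbers $\kappa$ such that $\|e^{tM_j}\|_*\le e^{\kappa t}$ holds
for some norm $\|\cdot\|_*$, all $j$ and all $t\ge0$.
If $\kappa<0$, such a norm is a common Lyapunov function.

\begin{corollary}\label{lyapunov}
Let $d,m\ge2$. For any $m$ matrices and all small $\eps>0$, there is a norm
whose unit ball is a polytope with at most $C\eps^{-\gamma(m,d)}$ facets and
which satisfies
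\[\|e^{tM_j}\|_*\le e^{(\chi+\eps)t}\quad\text{for all $j$ and all }t\ge0.\]
For the matrices from Lemma \ref{free}, every polyhedral norm with this property
has at least $c\eps^{-\gamma(m,d)}$ facets.
\end{corollary}

\begin{proof}
Assume first that the matrices have no nontrivial common invariant subspace, and
shift them so that $\chi=0$.
By Barabanov's theorem, see Theorem A in \cite{Guglielmi}, there is a norm whose
unit ball $K$ is invariant for $V_j=\{0\}$.
With $P$ from Proposition \ref{upper}, the polytope $P\cap(-P)$ contains $K$ and
has defect at most $C\eps$, so it is invariant for the matrices $M_j-C'\eps I$.

In general, the matrices are simultaneously block triangular with irreducible
diagonal blocks, whose exponents are at most $\chi$.
Blocks of size one need two facets, and $\gamma(m,\cdot)$ is increasing.
We take the maximum of the polyhedral norms of the blocks, weighted so that the
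off-diagonal parts have norm at most $\eps$.
The numbers of facets add up, and rescaling $\eps$ gives the upper bound.

The matrices $S_j$ have $\chi=0$. We claim that any point of $\Sp$ can be
steered to any other in time at most $C$.
By Lemma \ref{free}, the Lie algebra rank condition holds at $e$.
By Krener's theorem \cite{Krener}, the points that can be reached from $e$ and
the points that can be steered to $e$ contain nonempty open sets $O_+$ and
$O_-$, both within unit time.
The closure of the semigroup generated by the $e^{tS_j}$, $t\ge0$, is compact,
and hence a group. Its orbit through $e$ is closed and open, so it equals $\Sp$.
Thus the sets $kO_+$ cover $\Sp$ as $k$ runs through the semigroup, and so do
the sets $k^{-1}O_-$. Passing to finite subcovers proves the claim.

If a polyhedral norm $f$ has the stated property and $\max_\Sp f=1$, the claim
gives $\min_\Sp f\ge e^{-C\eps}$. Hence Proposition \ref{lower} applies with
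$C\eps$ in place of $\eps$.
\end{proof}

\begin{remark}
a) For $m=1$, the polytope from Theorem \ref{main}a) is invariant for every
sampled system $x_{k+1}\in e^{hM}x_k+\int_0^he^{tM}V\,dt$, and all these systems
have the limit set $X^*$.
With its $O(\eps^{-d/2})$ normals, the smallest invariant polytope, which is the
object computed in \cite{Trodden} and \cite{Ernst}, has error at most $\eps$ for
all sampling periods $h$.

b) Evenly spaced normals do not achieve this rate for even $d\ge4$.
Let $S$ be skew-symmetric and orthogonal, $M=S-I$ and $V=\B$, and consider an
invariant polytope whose unit normals have mutual distance at least $\delta$.
If $a^Tx\le b$ is the facet closest to the origin, then
$b(a+\frac\delta2S^Ta)$ lies in this facet, and \eqref{nagumo} gives
$b-1\ge\delta/2$.
A quasi-uniform grid therefore needs order $\eps^{-(d-1)}$ normals.
By \eqref{gamma}, this order is optimal in the worst case precisely when
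$m\ge d-1$.

c) The constants depend on the dimension and on the system.
For $m\ge2$, the lower bounds concern the worst case, and the upper bound is an
existence result. We do not claim a bound on the time needed to find the
normals.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Ahmadi} A.~A. Ahmadi and R.~M. Jungers.
Lower bounds on complexity of Lyapunov functions for switched linear systems.
arXiv:1504.03761, 2015.

\bibitem{Blanchini} F.~Blanchini and S.~Miani.
\emph{Set-Theoretic Methods in Control}. Birkh\"auser, 2008.

\bibitem{Borell} C.~Borell.
Convex measures on locally convex spaces.
\emph{Ark. Mat.}, 12:239--252, 1974.

\bibitem{Bubeck} S.~Bubeck and R.~Eldan.
The entropic barrier: a simple and optimal universal self-concordant barrier.
arXiv:1412.1587, 2014.

\bibitem{Dudley} R.~M. Dudley.
Metric entropy of some classes of sets with differentiable boundaries.
\emph{J. Approx. Theory}, 10:227--236, 1974.

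\bibitem{Ernst} A.~Ernst, L.~Gr\"une, and J.~Rieger.
A linear programming approach to approximating the infinite time reachable set
of strictly stable linear control systems. arXiv:1902.05239, 2019.

\bibitem{Guglielmi} N.~Guglielmi, L.~Laglia, and V.~Protasov.
Polytope Lyapunov functions for stable and for stabilizable LSS.
arXiv:1406.5927, 2014.

\bibitem{Kolmanovsky} I.~Kolmanovsky and E.~G. Gilbert.
Theory and computation of disturbance invariant sets for discrete-time linear
systems. \emph{Math. Probl. Eng.}, 4:317--367, 1998.

\bibitem{Krener} A.~J. Krener.
A generalization of Chow's theorem and the bang-bang theorem to nonlinear
control problems. \emph{SIAM J. Control}, 12:43--52, 1974.

\bibitem{Molchanov} A.~P. Molchanov and Ye.~S. Pyatnitskiy.
Criteria of asymptotic stability of differential and difference inclusions
encountered in control theory. \emph{Systems Control Lett.}, 13:59--64, 1989.

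\bibitem{Nagel} A.~Nagel, E.~M. Stein, and S.~Wainger.
Balls and metrics defined by vector fields I: Basic properties.
\emph{Acta Math.}, 155:103--147, 1985.

\bibitem{Nash} J.~Nash.
$C^1$ isometric imbeddings. \emph{Ann. of Math.}, 60:383--396, 1954.

\bibitem{Rakovic} S.~V. Rakovi\'c, E.~C. Kerrigan, K.~I. Kouramas, and
D.~Q. Mayne.
Invariant approximations of the minimal robust positively invariant set.
\emph{IEEE Trans. Automat. Control}, 50:406--410, 2005.

\bibitem{Schneider} R.~Schneider.
\emph{Convex Bodies: The Brunn--Minkowski Theory}.
Cambridge University Press, second edition, 2014.

\bibitem{Trodden} P.~Trodden.
A one-step approach to computing a polytopic robust positively invariant set.
arXiv:1504.06488, 2015.

\end{thebibliography}

\end{document}
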